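# Transferability of Graph Pooling: a Topological Obstruction and Sharp Size Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study graph pooling, the layer of a graph neural network that replaces a large graph by a weighted graph with a fixed number of nodes. A pooling rule is *transferable* if it returns nearly the same small graph on all graphs that approximate one graphon. Spectral filters are known to be transferable. For pooling the question has remained open, and it amounts to asking whether the weak regularity lemma has a continuous version.

We settle this question. Our results are the following: 1) below a universal error threshold in cut distance, no deterministic pooling rule is transferable, however many nodes it uses, 2) a rule with error $\eta$ that is transferable up to a tolerance $\tau\le\eta^2$ needs $(1/\tau)^{\Omega(1/\eta^2)}$ nodes, and 3) a rule built from one spectral filter attains this size, up to the constant in the exponent. The previous lower bound, $2^{\Omega(1/\eta^2)}$, does not depend on $\tau$.

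## 1 Introduction

Graph convolutional neural networks (GCNNs) are assembled from filters, activation functions and pooling layers. A pooling layer groups the nodes into a small number of clusters and passes the weighted graph of clusters to the next layer [4, 23].

A network that is trained on some graphs and applied to others should respond similarly to graphs that describe the same object. In the graphon model, this means that convergent graph sequences are sent to convergent sequences. Maskey, Levie and Kutyniok [18], extending [21], proved this for all continuous spectral filters and for the networks built from them. Their idea is that graph convergence becomes, after relabeling, norm convergence of integral operators. The continuous functional calculus preserves such convergence, with no need for a spectral gap or a regular graphon. Their analysis leaves out pooling, which raises the following problem.

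**Problem 1.1.** Let $\eta>0$. Is there a number $k$, and a rule that replaces every large graph by a weighted graph with $k$ nodes at cut distance at most $\eta$, such that convergent sequences are sent to convergent sequences?

Without the last requirement, the answer is given by the weak regularity lemma of Frieze and Kannan [12]. We show that with it the answer is negative. We do so by using the idea of [18] for a lower bound. Since filters are transferable, a fixed filter network can be placed behind a hypothetical pooling rule and used as a continuous measuring device. A cohomological argument then shows that some output has a continuous symmetry, which a finite graph cannot have.

### 1.1 Comparison with Other Works

We know of no place where Problem 1.1 is printed as a conjecture. Existing transferability results avoid it in three ways. Pooling is excluded in [18]. In [16], the coarsenings are assumed to be consistent with the latent space. Graphon pooling [20] partitions the latent space itself, and so needs the graphon and the latent positions of the nodes. We consider rules that see only the graph.

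The best previous lower bound ignores transferability. Conlon and Fox [9] showed that weak regularity partitions with error $\eta$ may need $2^{\Omega(1/\eta^2)}$ classes, matching [12]. Our lower bound has this order when the tolerance $\tau$ equals $\eta$, and it tends to infinity as $\tau\to0$.

### 1.2 Survey of Approaches to Stable Coarsening

**Regularity partitions of convergent sequences.** Any one convergent sequence has regularity partitions whose reduced graphs converge [5], but the choice depends on the sequence. The set of all $k$-node quotients converges as well [6]. The uniqueness of regular partitions is studied in [1], limits of graph partitions in [15], and Borel choices of graphon representatives in [19]. None of these gives a continuous choice of one good quotient.

**Obstructions from symmetry.** Symmetry is known to destabilize clusterings [2] and to prevent continuous canonical forms [10]. These obstructions concern labeled objects. Cutting a circle into equal arcs breaks its symmetry, yet all rotations of the cut give the same pooled graph. Indeed, near any single graphon a constant rule is both accurate and transferable. An obstruction for Problem 1.1 therefore has to come from a whole family of graphons.

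**Finite-dimensional approximations.** Szegedy's spectral regularity lemma [22] preserves symmetries by using eigenspaces in place of partitions. Finite-dimensional approximations also underlie Ishiki's work on Gromov–Hausdorff space [14]. Our upper bound is of this type.

### 1.3 Summary of our Main Contribution

**Non-transferability.** The following is an informal version of Corollary 5.6.

**Theorem 1.2 (informal).** *There is a universal error threshold below which every pooling rule with a bounded number of nodes sends some convergent graph sequence to a divergent one.*

**The size of approximately transferable pooling.** Let $k(\eta,\tau)$ be the least number of nodes of a pooling rule that has error at most $\eta$ and follows a continuous operation on graphons up to distance $\tau$. The following is made precise in Theorem 5.5.

**Theorem 1.3 (informal).** *For small $\eta$ and $0<\tau\le\eta^2$,*
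$$\log k(\eta,\tau)=\Theta\big(\eta^{-2}\log(1/\tau)\big).$$

Besides [18], two ideas are borrowed. The cohomology computation in A.3 is the deletion–contraction argument of Hughes and Swartz for torus quotients of spheres [13]. Conditioning on features with added Gaussian noise, in A.6, is a device from stochastic localization [11].

### 1.4 Overview

Section 2 defines pooling rules, and Section 3 recalls graphons and filters. Section 4 sets up transferability for pooling and constructs the test graphons and the network that reads them. The results are stated in Section 5. Longer proofs are in the Appendix.

## 2 Graph Pooling

**Definition 2.1.** A *weighted graph with $k$ nodes* consists of nonnegative node weights with sum $1$ and a symmetric matrix of edge weights in $[0,1]^{k\times k}$. A *pooling rule with $k$ nodes* is any map $\Pi$ that assigns such a weighted graph to each finite simple graph.

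**Example 2.2.** Let $G$ have adjacency matrix $\mathbf A\in\{0,1\}^{n\times n}$. Let $\mathbf S\in[0,1]^{n\times k}$ be an *assignment matrix*, that is, a matrix with row sums $1$. If $n_p$ is the sum of column $p$, the pooled graph has node weights $n_p/n$ and edge weights $(\mathbf S^\top\mathbf A\mathbf S)_{pp'}/(n_pn_{p'})$. Partitions of the node set correspond to $0$–$1$ matrices $\mathbf S$.

Our lower bound holds for all pooling rules. The rule in our upper bound has the form of Example 2.2.

## 3 Graphon Analysis

### 3.1 Graphons and the Cut Distance

The facts in this subsection can be found in [17, Chapters 7–11]. All function spaces are real, and $\|\cdot\|$ denotes the operator norm.

A *kernel* is a bounded symmetric measurable function $K$ on $[0,1]^2$, and a *graphon* is a kernel with values in $[0,1]$. Any atom-free standard probability space may replace $[0,1]$. We write
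$$T_Kf(u)=\int K(u,v)f(v)\,dv,\qquad \|K\|_\square=\sup_{S,S'}\Big|\int_{S\times S'}K\Big|.$$
Then
$$\|T_Kf\|_1\le4\|K\|_\square\|f\|_\infty,\tag{3.1}$$
and, if $|K|\le1$,
$$\|K\|_\square\le\|T_K\|\le(4\|K\|_\square)^{1/4}.\tag{3.2}$$

A *relabeling* of a graphon is its composition with a measure preserving bijection in both variables. The *cut distance* $\delta_\square(U,W)$ is the infimum of $\|U-W'\|_\square$ over all relabelings $W'$ of $W$. Taking the infimum over all couplings of the underlying spaces gives the same value.

Identifying graphons at distance zero yields a compact metric space $\widetilde{\mathcal W}$. Convergence in it is equivalent to convergence of all homomorphism densities
$$t(H,W)=\int\prod_{ij\in E(H)}W(u_i,u_j)\prod_{i\in V(H)}du_i .$$

A weighted graph with $k$ nodes induces a *step graphon with $k$ steps*, with which we identify it. These form a compact set $\mathcal S_k\subset\widetilde{\mathcal W}$. Simple graphs carry uniform node weights. We write $G_n\to W$ if the number of nodes of $G_n$ tends to infinity and $\delta_\square(G_n,W)\to0$. Every graphon is such a limit.

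### 3.2 Filters and Feature Maps

A *filter* is a continuous function $h:\mathbb R\to\mathbb R$, applied to self-adjoint operators by functional calculus. The next lemma follows from polynomial approximation and (3.2).

**Lemma 3.1 ([18]).** *If bounded self-adjoint operators satisfy $\|T_n-T\|\to0$, then $\|h(T_n)-h(T)\|\to0$ for every filter $h$. In particular, $h(T_{W_n})\to h(T_W)$ in norm whenever graphons satisfy $\|W_n-W\|_\square\to0$.*

**Definition 3.2.** Let $A$ be a positive semidefinite operator on $L^2[0,1]$ of rank at most $D$. A *feature map* of $A$ is a function $\psi\in L^2([0,1];\mathbb R^D)$ such that $\langle\psi(u),\psi(v)\rangle$ is the integral kernel of $A$.

**Lemma 3.3.** *Let $A_n,A$ be as in Definition 3.2, with feature maps $\psi_n,\psi$. If $\|A_n-A\|\to0$, there are $g_n\in O(D)$ with $g_n\psi_n\to\psi$ in $L^2$. In particular, feature maps are unique up to $O(D)$.*

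*Proof.* Define $J:\mathbb R^D\to L^2$ by $Je=\langle\psi,e\rangle$, so that $JJ^*=A$. Define $J_n$ in the same way. By polar decomposition, the trace norm of $J_n^*J$ equals that of $A_n^{1/2}A^{1/2}$, which is at least $\operatorname{tr}(A_n^{1/2}A^{1/2})$. Hence, in Schatten norms,
$$\min_{g\in O(D)}\|g\psi_n-\psi\|_2^2=\operatorname{tr}A_n+\operatorname{tr}A-2\|J_n^*J\|_{S_1}\le\|A_n^{1/2}-A^{1/2}\|_{S_2}^2\le2D\|A_n^{1/2}-A^{1/2}\|^2 .$$
The right side tends to zero by Lemma 3.1. ∎

## 4 The Transferability Framework

### 4.1 Transferable Pooling Rules

**Definition 4.1.** Let $\Pi$ be a pooling rule.

1. Its *error* is $\limsup_{n\to\infty}\max_G\delta_\square(G,\Pi(G))$, where $G$ ranges over the graphs with $n$ nodes.
2. It is *transferable* if $\Pi(G_n)$ converges in $\widetilde{\mathcal W}$ whenever $G_n\to W$.
3. It is *$\tau$-transferable* if there is a continuous map $R:\widetilde{\mathcal W}\to\widetilde{\mathcal W}$ such that $\limsup_n\delta_\square(\Pi(G_n),R(W))\le\tau$ whenever $G_n\to W$.

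We denote by $k(\eta,\tau)$ the least number of nodes of a $\tau$-transferable rule with error at most $\eta$.

The map $R$ plays the role for pooling that the graphon filter plays for a graph filter.

**Lemma 4.2.** *A transferable rule is $0$-transferable. If a $\tau$-transferable rule has $k$ nodes and error at most $\eta$, then for every $W$*
$$\delta_\square(R(W),W)\le\eta+\tau,\qquad \delta_\square(R(W),\mathcal S_k)\le\tau .$$

*Proof.* For a transferable rule put $R(W)=\lim\Pi(G_n)$, where $G_n\to W$. Interleaving two sequences shows that this is well defined. If $W_n\to W$, choose $G_n$ with at least $n$ nodes, $\delta_\square(G_n,W_n)<1/n$ and $\delta_\square(\Pi(G_n),R(W_n))<1/n$. Then $G_n\to W$, and so $R(W_n)\to R(W)$. The second statement follows from the triangle inequality along any sequence $G_n\to W$. ∎

### 4.2 A Family of Test Graphons

Fix an integer $b\ge1$. Put $\mathcal J=\{1,\dots,b\}^2$ and $d=b^2$, and write $j=(j_1,j_2)$ for elements of $\mathcal J$. Let
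$$\mathcal G=O(2)^{\mathcal J},\qquad\mathcal T=SO(2)^{\mathcal J},\qquad V_0=(\mathbb R^{2\times3})^{\mathcal J}.$$
The group $\mathcal G$ acts on $V_0$ by left multiplication in each coordinate.

Let $\mathrm{Sym}_0$ be the five-dimensional space of traceless symmetric $3\times3$ matrices, and define
$$q:\mathbb R^{2\times3}\to\mathrm{Sym}_0,\qquad q(m)=m^\top m-\tfrac13\operatorname{tr}(m^\top m)I .$$
The matrices $m^\top m$ are exactly the singular positive semidefinite ones. Hence $q(m)=y$ if and only if $m^\top m=y-\lambda_{\min}(y)I$. This equation is solvable for every $y$, determines $m$ up to $O(2)$, and gives $\|m\|^2\le2\|y\|$. So $q$ is proper, and it induces a homeomorphism
$$V_0/\mathcal G\cong\mathrm{Sym}_0^{\mathcal J}\cong\mathbb R^{5d}.\tag{4.1}$$
Let $Y=\{y\in\mathrm{Sym}_0^{\mathcal J}:\max_j\|y_j\|\le1/2\}$, and let $Z\subset V_0$ be its preimage. For $z\in Z$, all columns of all $z_j$ have length at most $1$.

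**Definition 4.3.** Let $\mathbb S$ be the unit circle in $\mathbb R^2$. Give $\Omega=\{1,\dots,7\}\times\mathcal J\times\mathbb S^{\mathcal J}$ the uniform measure. A point $\omega=(\kappa,i,x)$ has *class* $\kappa$ and *label* $i$. Points of class $7$ are called *probes*. For $z\in Z$ and $j\in\mathcal J$ put
$$\xi_j(\omega)=\begin{cases}\text{column }\kappa\text{ of }z_j,&\kappa\le3,\\ x_j,&\kappa=4,\\0,&\kappa\ge5.\end{cases}$$
Let $F_z$ be the symmetric kernel that vanishes unless exactly one argument is a probe, and that for a probe $\omega'=(7,j,x')$ equals
$$F_z(\omega,\omega')=\begin{cases}\langle\xi_j(\omega),x'_j\rangle,&\kappa\le4,\\ j_1/b,&\kappa=5,\\ j_2/b,&\kappa=6.\end{cases}$$
The *test graphon* is
$$W_z(\omega,\omega')=\frac{\kappa+\kappa'}{16}+\frac{F_z(\omega,\omega')}{64}.$$

For $g\in\mathcal G$, the substitution $x\mapsto gx$ shows that $W_{gz}$ is a relabeling of $W_z$. Moreover, $z\mapsto W_z$ is continuous in the supremum norm. Thus the point of $\widetilde{\mathcal W}$ defined by $W_z$ is a continuous function of $y=(q(z_j))_j\in Y$.

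### 4.3 The Readout Network

We now build a network that accepts any graphon and recovers the functions $\xi_j$, up to $O(2)$, from a test graphon. Its activation function is $\rho(t)=\min\{1,(2-4|t|)_+\}$. This equals $1$ for $|t|\le1/4$ and vanishes for $|t|\ge1/2$, so
$$\sum_{p\in\mathbb Z}\rho(t-p)\le1,\qquad\sum_{p\in\mathbb Z}|\rho(t-p)-\rho(t'-p)|\le4|t-t'|.\tag{4.2}$$

**Definition 4.4.** For a graphon $U$ define successively
$$\begin{aligned}
a_\kappa&=\rho(16\,T_U1-4-\kappa)\quad(\kappa=1,\dots,7),\qquad \hat\kappa=\sum_\kappa\kappa\, a_\kappa,\qquad a_*=a_1+a_2+a_3+a_4,\\
F(u,v)&=64\,U(u,v)-4\hat\kappa(u)-4\hat\kappa(v),\\
f_l&=7b\,T_Fa_{4+l}\quad(l=1,2),\qquad \ell_j=a_7\,\rho(f_1-j_1)\,\rho(f_2-j_2)\quad(j\in\mathcal J),\\
K_j(u,u')&=\operatorname{clip}\Big(14d\,a_*(u)a_*(u')\int F(u,v)\ell_j(v)F(v,u')\,dv\Big).
\end{aligned}$$
Here $\operatorname{clip}$ is truncation to $[-1,1]$. We add the superscript $U$ when needed.

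**Lemma 4.5.**

1. *The construction commutes with relabeling. If $U$ is a step graphon, each $K_j^U$ is a step kernel on the same partition.*
2. *For $U=W_z$, the function $a_\kappa$ is the indicator of class $\kappa$, and $K_j(\omega,\omega')=\langle\xi_j(\omega),\xi_j(\omega')\rangle$.*
3. *There is a universal constant $C_1$ such that, for all graphons $U,U'$,*
$$\sum_\kappa\|a_\kappa^U-a_\kappa^{U'}\|_1+\frac1d\sum_j\|K_j^U-K_j^{U'}\|_1\le C_1\,b\,\|U-U'\|_\square .$$

The proof is in A.1. The factor $b=\sqrt d$ in (3) is the source of the exponent $\eta^{-2}$.

The last layer of the network is a spectral filter. Fix $\theta=10^{-4}$.

**Definition 4.6.** Let $\lambda_1\ge\lambda_2\ge\lambda_3$ be the three largest positive eigenvalues of $T_{K_j}$, padded with zeros. Put
$$s_j=\max\{\theta,\lambda_3\},\qquad A_j=(T_{K_j}-s_jI)_+ .$$
The operator $A_j$ has rank at most $2$. Let $\psi_j:[0,1]\to\mathbb R^2$ be a feature map of $A_j$. Let $m_j\in\mathbb R^{2\times3}$ be the matrix with columns $5\int a_\kappa\psi_j$, for $\kappa=1,2,3$.

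One choice of $\psi_j$ has the components
$$\psi_{j,l}=\sqrt{\lambda_l-s_j}\,\phi_l\ \text{ if }\lambda_l>s_j,\qquad\psi_{j,l}=0\ \text{ otherwise},\tag{4.3}$$
where the $\phi_l$ are orthonormal eigenfunctions. Bessel's inequality gives $\sum_l\lambda_l^2\phi_l(u)^2\le1$. Hence, for every choice,
$$|\psi_j|^2\le1/\theta\quad\text{almost everywhere}.\tag{4.4}$$

**Lemma 4.7.** *Let $z\in Z$ and $\delta_\square(U,W_z)<\theta^2/(4C_1b)$. Then for at least $d/2$ indices $j$ we have $\|q(m_j^U)-q(z_j)\|\le1/12$, and $|\psi_j^U|\ge1/6$ on a set of measure at least $\theta/30$.*

The proof is in A.2.

## 5 Main Results on Pooling

We first show that every accurate continuous map has a value with many continuous symmetries. We then turn these symmetries into a lower bound on the number of nodes, and give a rule that matches it.

### 5.1 Symmetries That Cannot Be Removed

**Lemma 5.1.** *Let $V_1$ be a finite-dimensional real representation of $\mathcal G$ with no nonzero $\mathcal T$-fixed vector. Put $V=V_0\oplus V_1$, and define $p:V/\mathcal G\to\mathrm{Sym}_0^{\mathcal J}$ by $p[v,L]=(q(v_j))_j$. Let $\chi:Y\to V/\mathcal G$ be continuous, with*
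$$\max_j\|p(\chi(y))_j-y_j\|<1/2\qquad\text{for all }y\in\partial Y.$$
*Then $\chi(y)=[0,0]$ for some $y\in Y$.*

The proof is in A.3. A degree argument would only make the component in $V_0$ vanish. The lemma says that the component in $V_1$ vanishes with it, however large $V_1$ is. We apply this with $V_1$ recording moments of the feature maps. Put $\beta=\theta/120$.

**Proposition 5.2.** *Let $R:\widetilde{\mathcal W}\to\widetilde{\mathcal W}$ be continuous, with $\delta_\square(R(W),W)<\theta^2/(4C_1b)$ for all $W$. Then there are $z\in Z$, a representative $U$ of $R(W_z)$, and numbers $\zeta_j\in[0,1]$ such that $\Psi=(\zeta_j\psi_j^U)_{j\in\mathcal J}$ has the following properties.*

1. *The distribution of $\Psi$ on $(\mathbb R^2)^{\mathcal J}$ is invariant under $\mathcal T$.*
2. *On a set of measure at least $\beta$, at least $\beta d$ of the vectors $\Psi_j(u)$ have length at least $1/6$.*

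The proof is in A.4.

### 5.2 The Size of Approximately Transferable Pooling

**Theorem 5.3 (Lower bound).** *There are universal constants $c>0$ and $\eta_0\in(0,1/2]$ with the following property. Let $0<\eta\le\eta_0$, and let $R:\widetilde{\mathcal W}\to\widetilde{\mathcal W}$ be continuous with $\delta_\square(R(W),W)\le2\eta$ for all $W$. Then there is a graphon $W^*$ such that, for all $0<\tau\le\eta$ and all $k$,*
$$\delta_\square(R(W^*),\mathcal S_k)\le\tau\quad\Longrightarrow\quad k\ge(2\eta/\tau)^{c/\eta^2}.$$

**Theorem 5.4 (Spectral pooling).** *There is a universal constant $C$ such that, for $0<\tau\le\eta\le1/2$, some $\tau$-transferable rule of the form in Example 2.2 has error at most $\eta$ and at most $(1/\tau)^{C/\eta^2}$ nodes.*

The proofs are in A.5 and A.6.

**Theorem 5.5.** *For $0<\tau\le\eta\le\eta_0$,*
$$(2\eta/\tau)^{c/\eta^2}\le k(\eta,\tau)\le(1/\tau)^{C/\eta^2}.$$
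*In particular, if $\tau\le\eta^2$, then*
$$\frac c2\,\eta^{-2}\log\frac1\tau\le\log k(\eta,\tau)\le C\,\eta^{-2}\log\frac1\tau .$$

*Proof.* Combine Lemma 4.2 with Theorems 5.3 and 5.4. If $\tau\le\eta^2$, then $\eta/\tau\ge\tau^{-1/2}$. ∎

### 5.3 Non-Transferability of Pooling

The next result answers Problem 1.1. Its second part bounds the oscillation of the pooled graphs directly, with no reference to a limit map $R$.

**Corollary 5.6.** *Let $k\in\mathbb N$.*

1. *No pooling rule with $k$ nodes and error at most $\eta_0$ is transferable.*
2. *There is $\tau_k>0$ such that, for every rule $\Pi$ with $k$ nodes and error at most $\eta_0/2$, some convergent sequence $(G_n)_n$ satisfies*
$$\limsup_{n,n'\to\infty}\delta_\square(\Pi(G_n),\Pi(G_{n'}))\ge\tau_k .$$

The proof is in A.7. In particular, for small $\eta$, one cannot assign to every graph a weak regularity partition with error $\eta$ and boundedly many classes so that the reduced graphs converge along all convergent sequences. The same holds for Szemerédi partitions, since these are weakly regular.

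**Remark 5.7.** Randomness removes the obstruction. The subgraph induced by $k$ random nodes has error $O(1/\sqrt{\log k})$ with high probability [17, Chapter 10], and its distribution converges along every convergent sequence. Corollary 5.6 therefore separates deterministic from randomized pooling.

## 6 Conclusions

The transferability of filters and activation functions does not extend to accurate deterministic pooling. Approximate transferability is possible, and for $\tau\le\eta^2$ it costs $(1/\tau)^{\Theta(1/\eta^2)}$ nodes. Both bounds rest on the continuity of spectral filters. Filters construct the rule in the upper bound, and they detect the symmetry in the lower bound.

Some quantitative questions remain. For $\eta^2<\tau\le\eta$, our bounds on $\log k(\eta,\tau)$ differ by a factor of at most $O(\log(1/\eta))$. We give no explicit value for $\tau_k$. Finally, our constant $\eta_0$ is very small and the results concern the worst case, so they do not predict the behavior of pooling on a particular dataset.

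## A Proofs

### A.1 Proof of Lemma 4.5

Part (1) holds because each step is a pointwise operation or an integration in one variable.

For (2), the mean class is $4$ and $|F_z|\le1$. Hence $|16\,T_{W_z}1-4-\kappa|\le1/4$ on class $\kappa$. It follows that $a_\kappa$ is the indicator of that class and that $F=F_z$. At a probe with label $j$ we get $f_l=j_l$. So $\ell_j$ is the indicator of the probes with label $j$, a set of measure $1/(7d)$. The average of $\langle\xi,x\rangle\langle\xi',x\rangle$ over $x\in\mathbb S$ is $\langle\xi,\xi'\rangle/2$. This gives the formula for $K_j$, and the truncation has no effect because $|\xi_j|\le1$.

For (3), put $\delta=\|U-U'\|_\square$ and mark the quantities for $U'$ by a prime. All implied constants are universal. For every graphon, $|F|\le64$, $0\le a_*\le1$, $\ell_j\ge0$ and $\sum_j\ell_j\le1$. By (3.1) and (4.2) we obtain in turn
$$\begin{aligned}
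\sum_\kappa\|a_\kappa-a'_\kappa\|_1&\le64\|T_{U-U'}1\|_1=O(\delta),\\
\|F-F'\|_\square&\le64\delta+8\|\hat\kappa-\hat\kappa'\|_1=O(\delta),\\
\|f_l-f'_l\|_1&\le7b\big(4\|F-F'\|_\square+64\|a_{4+l}-a'_{4+l}\|_1\big)=O(b\delta),\\
\sum_j\|\ell_j-\ell'_j\|_1&\le\|a_7-a'_7\|_1+4\|f_1-f'_1\|_1+4\|f_2-f'_2\|_1=O(b\delta).
\end{aligned}$$

Truncation is a contraction, so we may omit it when bounding $\frac1d\sum_j\|K_j-K_j'\|_1$. Replace the five factors in the definition of $K_j$ one at a time, starting with the two factors $F$. For any function $e$ with $|e|\le64$, the Cauchy–Schwarz and Khintchine inequalities give, with independent random signs $\varepsilon_j$,
$$\sum_j\|T_{F-F'}(\ell_je)\|_1\le\sqrt{3d}\;\mathbb E\,\Big\|T_{F-F'}\Big(e\sum_j\varepsilon_j\ell_j\Big)\Big\|_1\le256\sqrt{3d}\,\|F-F'\|_\square=O(b\delta).$$
Apply this with $e$ equal to a row of $F$ or $F'$, and integrate over the row. This shows that each factor $F$ contributes $O(b\delta)$. By the estimates above, the factor $\ell_j$ contributes $O(b\delta)$ and each factor $a_*$ contributes $O(\delta)$. ∎

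### A.2 Proof of Lemma 4.7

Represent $W_z$ on $[0,1]$ so that $C_1b\|U-W_z\|_\square\le\theta^2/4$. Let $\Gamma_j$ be the operator with kernel $\langle\xi_j(u),\xi_j(v)\rangle$. It is positive semidefinite of rank at most $2$. Its nonzero eigenvalues are those of $\int\xi_j\xi_j^\top$, and class $4$ contributes $I/14$ to this matrix. Hence $1/14\le\|\Gamma_j\|\le1$.

By Lemma 4.5 and Markov's inequality, at least $d/2$ indices satisfy $\|K_j^U-K_j^{W_z}\|_1\le\theta^2/2$. Fix such a $j$. Both kernels are bounded by $1$, so their $L^2$ distance is at most $\theta$, and $\|T_{K_j^U}-\Gamma_j\|\le\theta$. Thus $\lambda_3\le\theta$, and the spectrum of $T_{K_j^U}$ lies in $[-\theta,\infty)$. On this interval $|(\lambda-\theta)_+-\lambda|\le\theta$. Therefore
$$\|A_j-\Gamma_j\|\le2\theta .$$

Let $\alpha,\alpha_0:\mathbb R^3\to L^2$ have the columns $a_1,a_2,a_3$ of $U$ and of $W_z$, respectively. Both have norm at most $1$, and $\|\alpha-\alpha_0\|\le\theta$ by Lemma 4.5(3). Moreover,
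$$m_j^\top m_j=25\,\alpha^*A_j\alpha,\qquad z_j^\top z_j=25\,\alpha_0^*\Gamma_j\alpha_0 .$$
These matrices differ by at most $100\theta$ in norm. Hence $\|q(m_j)-q(z_j)\|\le200\theta<1/12$.

Finally, $\int|\psi_j|^2=\operatorname{tr}A_j\ge1/14-2\theta\ge1/15$. By (4.4), the set where $|\psi_j|\ge1/6$ has measure at least $\theta(1/15-1/36)\ge\theta/30$. ∎

### A.3 Proof of Lemma 5.1

We use Čech cohomology with rational coefficients, and write $H_c^*$ for compact supports. We need two standard facts [8, Chapter II]. The first is the long exact sequence of a closed subset and its complement. The second is the natural isomorphism $H_c^*(X/\Gamma)\cong H_c^*(X)^\Gamma$ for a finite group $\Gamma$ acting on a locally compact Hausdorff space.

**Step 1.** *If a compact abelian Lie group $B$ of dimension $r$ acts unitarily on $\mathbb C^n$ with finite kernel, then $H_c^i(\mathbb C^n/B)=0$ for $i\not\equiv r\pmod2$.*

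We use induction on $n$. By the second fact we may assume that $B$ is a torus. Diagonalize the action. Finiteness of the kernel means that its characters $\varphi_1,\dots,\varphi_n$ span the rational character space of $B$. In particular $n\ge r$.

If $n=r$, then $B$ maps onto the full diagonal torus and the quotient is $[0,\infty)^n$. For $n>0$ all its groups $H_c^i$ vanish, and for $n=0$ it is a point.

If $n>r$, reorder the characters so that $\varphi_1,\dots,\varphi_{n-1}$ still span. If $\varphi_n$ is trivial, the quotient is $(\mathbb C^{n-1}/B)\times\mathbb C$, and the claim follows by induction. Otherwise $B'=\ker\varphi_n$ has dimension $r-1$ and acts on $\mathbb C^{n-1}$ with finite kernel. The complement of the closed set $\mathbb C^{n-1}/B$ in $\mathbb C^n/B$ is homeomorphic to $(\mathbb C^{n-1}/B')\times(0,\infty)$. This gives the exact sequence
$$H_c^{i-1}(\mathbb C^{n-1}/B')\to H_c^i(\mathbb C^n/B)\to H_c^i(\mathbb C^{n-1}/B)\to H_c^i(\mathbb C^{n-1}/B').\tag{A.1}$$
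For $i\not\equiv r$, the first and third terms vanish by induction. This proves the claim.

**Step 2.** *The restriction $H_c^*(V/\mathcal G)\to H_c^*(V_0/\mathcal G)$ is surjective.*

By Step 1, one of the last two terms of (A.1) vanishes for each $i$. So the restriction map in (A.1) is always surjective. As a representation of $\mathcal T$, the space $V_0\cong\mathbb C^{3d}$ is faithful, and $V_1$ is a sum of complex lines with nontrivial characters. Adding these lines one at a time shows that $H_c^*(V/\mathcal T)\to H_c^*(V_0/\mathcal T)$ is surjective. This map commutes with the finite group $\mathcal G/\mathcal T$. By averaging, it is also surjective on invariants.

**Step 3.** Put $X=(V\setminus0)/\mathcal G$ and $X_0=(V_0\setminus0)/\mathcal G$, and let $\iota:X_0\to X$ be the inclusion. By (4.1), we identify $X_0$ with $\mathbb R^{5d}\setminus0$. The space $V/\mathcal G$ is the open cone over the quotient of an invariant unit sphere. Hence $H_c^i(V/\mathcal G)\cong\widetilde H^{i-1}(X)$, compatibly with restriction to $V_0$. By Step 2,
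$$\iota^*:H^{5d-1}(X)\to H^{5d-1}(X_0)\cong\mathbb Q$$
is surjective.

Suppose that $\chi$ omits $[0,0]$. Since $Y$ is contractible, $\chi|_{\partial Y}$ is null-homotopic in $X$. On $\partial Y$ we have $\max_j\|y_j\|=1/2$, so the segment from $y$ to $p(\chi(y))$ avoids $0$. First scale the component in $V_1$ to zero, and then move along this segment. This deforms $\chi|_{\partial Y}$ within $X$ to the inclusion $\partial Y\to X_0$ followed by $\iota$. That inclusion is a homotopy equivalence, so the composition is nonzero on $H^{5d-1}$. This is a contradiction. ∎

### A.4 Proof of Proposition 5.2

Fix a continuous function $\zeta:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/12]$ and $0$ on $[1/6,\infty)$. For $M\in\mathbb N$, let $\mathcal P_M$ be the space of real polynomials on $(\mathbb R^2)^{\mathcal J}$ of degree at most $M$ whose average over every $\mathcal T$-orbit is zero. Since $\mathcal T$ is normal in $\mathcal G$, the dual space $V_1=\mathcal P_M^*$ is a representation of $\mathcal G$ under $(gL)(P)=L(P\circ g)$. It has no nonzero $\mathcal T$-fixed vector.

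**Definition of the map.** Given $y\in Y$, choose $z\in Z$ with $q(z_j)=y_j$, a representative $U$ of $R(W_z)$, and feature maps $\psi_j$ for $U$. Put
$$r_j=\|q(m_j)-y_j\|,\qquad\Psi_j=\zeta(r_j)\psi_j,\qquad\tilde y_j=y_j+\zeta(r_j/2)\big(q(m_j)-y_j\big).$$
The cutoffs discard the indices that the network reads incorrectly. We always have $\|\tilde y_j-y_j\|\le1/3$, and $\tilde y_j=q(m_j)$ if $r_j\le1/6$.

Call $v\in V_0$ *admissible* if $q(v_j)=\tilde y_j$ for all $j$, and $v_j=m_j$ whenever $r_j<1/6$. Admissible vectors exist because $q$ is surjective. Choose one, and set
$$\chi_M(y)=[v,L]\in V/\mathcal G,\qquad L(P)=\int P(\Psi(u))\,du .$$

For fixed $U$, this orbit does not depend on the other choices. Indeed, if $r_j<1/6$, a different feature map changes $v_j$ and $\Psi_j$ by the same element of $O(2)$. If $r_j\ge1/6$, then $\Psi_j=0$ and $v_j$ is determined up to $O(2)$. By Lemma 4.5(1), relabeling $U$ does not change the orbit either.

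**Continuity.** Let $y^n\to y$, and take any representatives $U_n$ and $U$. Since $R$ is continuous, we may relabel so that $\|U_n-U\|_\square\to0$. By Lemma 4.5(3), the bounded functions $a_\kappa^n$ and $K_j^n$ converge in $L^1$, and hence in $L^2$. So $T_{K_j^n}\to T_{K_j}$ in norm, and $s_j^n\to s_j$ by the min-max principle. Lemma 3.1 and the bound $|(\lambda-s)_+-(\lambda-s')_+|\le|s-s'|$ give $A_j^n\to A_j$.

By Lemma 3.3 we may choose the feature maps so that $\psi_j^n\to\psi_j$ in $L^2$. Then $m_j^n$, $r_j^n$ and $\tilde y_j^n$ converge to $m_j$, $r_j$ and $\tilde y_j$. By (4.4), also $L^n\to L$. The vectors $v^n$ are bounded because $q$ is proper, and each of their limit points is admissible for $y$. Hence $\chi_M(y^n)\to\chi_M(y)$.

Applied to a constant sequence, this shows that $\chi_M(y)$ does not depend on the representative $U$. Thus $\chi_M$ is well defined and continuous.

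**Conclusion.** We have $p(\chi_M(y))=\tilde y$, so Lemma 5.1 applies. The sets $\chi_M^{-1}([0,0])$ are therefore nonempty. They are compact and decrease with $M$, so some $y$ lies in all of them. At this $y$,
$$\int P(g\Psi(u))\,du=\int P(\Psi(u))\,du$$
for every polynomial $P$ and every $g\in\mathcal T$, since $P\circ g-P$ lies in some $\mathcal P_M$. As $\Psi$ is bounded, this proves (1), with $\zeta_j=\zeta(r_j)$.

For the indices supplied by Lemma 4.7 we have $\zeta_j=1$. Let $N(u)$ be the number of $j$ with $|\Psi_j(u)|\ge1/6$. Then $\int N\ge(d/2)(\theta/30)=2\beta d$. Since $N\le d$, property (2) follows. ∎

### A.5 Proof of Theorem 5.3

Let $b\ge1$ be an integer with $2\eta<\theta^2/(4C_1b)$, to be fixed below. Take $W^*=W_z$, $U$ and $\Psi$ from Proposition 5.2. Both properties of $\Psi$ are preserved by $\mathcal G$, so we may use the feature maps (4.3). Let $N(u)$ be as in A.4.

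Suppose that $\delta_\square(U,\mathcal S_k)\le\tau$. Choose a graphon $U'$ with $k$ steps and $\|U-U'\|_\square\le2\tau$. Each nonzero component of $\psi_j$ satisfies $\psi_{j,l}=\lambda_l^{-1}T_{K_j^U}\psi_{j,l}$ with $\lambda_l>\theta$. Define
$$\psi'_{j,l}=\lambda_l^{-1}T_{K_j^{U'}}\psi_{j,l}$$
for these components, and $\psi'_{j,l}=0$ for the others. By Lemma 4.5(1), the function $\Psi'=(\zeta_j\psi'_j)_j$ takes at most $k$ values. By (4.4) and Lemma 4.5(3),
$$\int\sum_j|\Psi_j-\Psi'_j|\le2\theta^{-3/2}\sum_j\|K_j^U-K_j^{U'}\|_1\le\frac\beta2\,d\,\varepsilon,\qquad\text{where }\ \varepsilon=\frac{8C_1}{\beta\theta^{3/2}}\,b\tau .$$
By Markov's inequality and Proposition 5.2(2), the set where
$$N\ge\beta d\quad\text{and}\quad\sum_j|\Psi_j-\Psi'_j|\le d\varepsilon\tag{A.2}$$
has measure at least $\beta/2$.

We now bound the part of this set that belongs to one value $w=(w_j)_j$ of $\Psi'$. A disc of radius $t$ meets any circle in length at most $2\pi t$. So for $r\ge1/6$ and uniformly distributed $x\in\mathbb S$, we have $\mathbb P(|rx-w_j|\le t)\le6t$. It follows that
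$$\mathbb E\,e^{-|rx-w_j|/\varepsilon}=\int_0^\infty e^{-t}\,\mathbb P(|rx-w_j|\le\varepsilon t)\,dt\le6\varepsilon .$$
By $\mathcal T$-invariance, given the lengths $|\Psi_j|$, the nonzero vectors $\Psi_j$ have independent uniform directions. If $6\varepsilon\le1$, the exponential Markov inequality therefore gives
$$\mathbb P\Big(N\ge\beta d,\ \sum_j|\Psi_j-w_j|\le d\varepsilon\Big)\le e^d(6\varepsilon)^{\beta d}.$$
Summing over the values of $\Psi'$ and comparing with (A.2), we get $\beta/2\le k\,e^d(6\varepsilon)^{\beta d}$. Since $d\ge1$, this yields
$$k\ge(C_2\,b\tau)^{-\beta d}$$
with a universal constant $C_2$. We take $C_2$ so large that $C_2b\tau\ge6\varepsilon$, and then the bound also holds when $6\varepsilon>1$.

Finally, put
$$\eta_0=\min\Big\{\frac12,\ \frac{\theta^2}{12C_1},\ \frac1{2C_2}\Big\},\qquad b=\Big\lfloor\frac{\eta_0}\eta\Big\rfloor\ge\frac{\eta_0}{2\eta}.$$
This $b$ meets the condition at the start of the proof, and $C_2b\tau\le\tau/(2\eta)$. The theorem follows with $c=\beta\eta_0^2/4$. ∎

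### A.6 Proof of Theorem 5.4

Put $s=\eta/8$ and $D=\lceil s^{-2}\rceil$, and use the filter $h(\lambda)=\operatorname{sign}(\lambda)(|\lambda|-s)_+$. For a graphon $W$, the squared eigenvalues of $T_W$ sum to at most $1$, so $h(T_W)$ has rank at most $D$. Let $\Phi:[0,1]\to\mathbb R^D$ be a feature map of $h(T_W)^2$. Bessel's inequality gives $|\Phi|\le1$.

Let $\gamma$ be the density of the Gaussian distribution $\mathcal N(0,s^2I_D)$. For $w,w'\in\mathbb R^D$ define
$$\nu(w)=\int\gamma(w-\Phi(u))\,du,\qquad p_w(u)=\frac{\gamma(w-\Phi(u))}{\nu(w)},\qquad W^\sharp(w,w')=\langle T_Wp_w,p_{w'}\rangle\in[0,1].$$
Let $R(W)$ be the point of $\widetilde{\mathcal W}$ given by $W^\sharp$ on $(\mathbb R^D,\nu(w)\,dw)$. It does not change when $\Phi$ is composed with an orthogonal map or when $W$ is relabeled.

**Continuity.** Let $\delta_\square(W_n,W)\to0$, and relabel so that $\|W_n-W\|_\square\to0$. By Lemmas 3.1 and 3.3 we may take $\Phi_n\to\Phi$ in $L^2$. Since $\gamma$ is Lipschitz and positive, $\nu_n\to\nu$ and $W_n^\sharp\to W^\sharp$ pointwise. By Scheffé's lemma, $\nu_n\to\nu$ in $L^1$. Hence all homomorphism densities of $R(W_n)$ converge to those of $R(W)$. So $R$ is well defined and continuous on $\widetilde{\mathcal W}$.

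**Accuracy.** Let $u$ be uniform in $[0,1]$, let $x$ be independent of $u$ with density $\gamma$, and put $X=\Phi(u)+x$. Regard $W$ as a graphon on the space of pairs $(u,x)$, with operator $T$. If $P$ is conditional expectation given $X$, then $PTP$ has the kernel $W^\sharp(X,X')$.

Put $Je=\langle\Phi,e\rangle$, so that $JJ^*=h(T)^2$. For a unit vector $e$,
$$\|(I-P)Je\|_2\le\|\langle\Phi-X,e\rangle\|_2=s .$$
Thus $\|(I-P)h(T)\|=\|(I-P)J\|\le s$. Since $\|T-h(T)\|\le s$, we obtain
$$\delta_\square(W,R(W))\le\|T-PTP\|\le2\|(I-P)T\|\le4s=\eta/2 .$$

**Discretization.** The derivative of $p_w$ with respect to $w$ in a unit direction $e$ is
$$s^{-2}p_w\Big(\langle\Phi,e\rangle-\int p_w\langle\Phi,e\rangle\Big),$$
and its $L^1$ norm is at most $2s^{-2}$. So $W^\sharp$ is $2s^{-2}$-Lipschitz in each variable. Also $\mathbb E|X|^2\le1+s^2D\le3$. Hence $X$ lies outside the ball of radius $r=\sqrt{24/\tau}$ with probability at most $\tau/8$.

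Partition this ball into at most $(1+64r/(\tau s^2))^D$ cells of diameter at most $\tau s^2/16$, and take its complement as one more cell. Since $s\ge\tau/8$ and $\tau\le1/2$, there are at most $(1/\tau)^{C/\eta^2}$ cells. Averaging $W^\sharp$ over products of cells changes it by at most $\tau/4+\tau/4=\tau/2$ in $L^1$.

For a graph $G$, apply this to its induced graphon, with any choice of $\Phi$, and let $\Pi(G)$ be the resulting weighted graph. The function $\Phi$ takes one value $\Phi_i$ on the interval of each node $i$. So $\Pi(G)$ is the graph of Example 2.2 for the assignment matrix
$$\mathbf S_{iQ}=\int_Q\gamma(w-\Phi_i)\,dw,$$
where $Q$ ranges over the cells. We have $\delta_\square(\Pi(G),R(G))\le\tau/2$. Hence $\Pi$ is $\tau$-transferable, and its error is at most $\eta/2+\tau/2\le\eta$. ∎

### A.7 Proof of Corollary 5.6

By Lemma 4.2, a transferable rule is $\tau$-transferable for every $\tau>0$. Letting $\tau\to0$ in Theorem 5.5, with $\eta=\eta_0$, proves (1).

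For (2), each density $t(H,\cdot)$ is a polynomial in the weights $\vartheta$ of a graph with $k$ nodes. By Hilbert's basis theorem, finitely many of the polynomials $t(H,\vartheta)-t(H,\vartheta')$ generate the same ideal as all of them. The corresponding densities give an embedding $\mathbf t$ of $\mathcal S_k$ into a Euclidean space. Its image is compact and semialgebraic. It is therefore triangulable [3, Theorem 9.2.1], and so it is a retract of a neighborhood $\mathcal O$ [7].

Let $\pi:\mathcal O\to\mathcal S_k$ be continuous with $\pi\circ\mathbf t=\mathrm{id}$. By compactness there is $\tau_k>0$ with the following property. If $U,U_i\in\mathcal S_k$ and $\delta_\square(U_i,U)\le2\tau_k$ for all $i$, then every convex combination of the points $\mathbf t(U_i)$ lies in $\mathcal O$, and $\pi$ maps it to within $\eta_0/2$ of $U$.

Suppose that a rule $\Pi$ violates (2). For each $W$, choose a sequence $G_n\to W$ along which $\Pi(G_n)$ converges, and call the limit $R_0(W)\in\mathcal S_k$. Then $\delta_\square(R_0(W),W)\le\eta_0/2$. The diagonal and interleaving arguments of Lemma 4.2 give
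$$\limsup_{W'\to W}\delta_\square(R_0(W'),R_0(W))\le\tau_k .$$

Cover $\widetilde{\mathcal W}$ by finitely many open sets $O_i\ni W_i$ on which $\delta_\square(R_0(\cdot),R_0(W_i))\le2\tau_k$. Let $(\sigma_i)_i$ be a subordinate partition of unity, and put
$$R(W)=\pi\Big(\sum_i\sigma_i(W)\,\mathbf t(R_0(W_i))\Big).$$
This map is continuous, takes values in $\mathcal S_k$, and stays within $\eta_0/2$ of $R_0$. So $G\mapsto R(G)$ is a transferable rule with $k$ nodes and error at most $\eta_0$, contradicting (1). ∎
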